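# Manifold Sampling with an Optimal Superlinear Rate for Generic Nonconvex Piecewise Smooth Compositions

Claude

*Autonomous unpublished manuscript*

**Abstract.** We minimize $f\triangleq\psi+h\circ F$ without derivatives of $F$. The function $h$ is a known nonconvex piecewise linear function or, more generally, a continuous selection, and the smooth components are assumed only to have locally Lipschitz gradients. We give a deterministic manifold sampling algorithm whose subproblems are convex quadratic programs and whose cluster points are always Clarke stationary. For almost every linear perturbation of $\psi$, the whole sequence of iterates converges superlinearly to a strict local minimizer. As $\epsilon\to0$, it comes within $\epsilon$ of that minimizer after $O(n^3\log(1/\epsilon)/\log\log(1/\epsilon))$ evaluations of $F$. No second derivatives, constraint qualification, or semialgebraic structure are assumed. We also prove that this dependence on $\epsilon$ is optimal, even among randomized methods that are given exact gradients.

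## 1 Introduction

We study the minimization over $\mathbb R^n$ of

$$f(x)\triangleq\psi(x)+h(F(x)),\tag{1}$$

where $\psi$ is smooth with an available gradient, $F\colon\mathbb R^n\to\mathbb R^p$ is a smooth black box that returns only values, and $h$ is known, nonsmooth, and possibly nonconvex. Here "smooth" means only that first derivatives are locally Lipschitz. Cost is measured in evaluations of $F$.

For piecewise linear $h$, Khan, Larson, and Wild [12, Theorem 4.1] state that the cluster points of their manifold sampling algorithm are Clarke stationary, and they leave convergence rates open. We modify their algorithm and prove the following for every continuous selection $h$ of smooth functions (Theorems 4.1 and 5.1).

- Every cluster point is Clarke stationary, and in fact second-order stationary. Some modification is necessary even for Clarke stationarity: Example 1 shows that the algorithm of [12] can stall where $f$ is smooth with nonzero derivative.
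- For almost every $v\in\mathbb R^n$, on the objective $f^v\triangleq f-\langle v,\cdot\rangle$ and from any starting point with a bounded level set, the iterates converge to a strict local minimizer $x^*$, and
$$\|x^k-x^*\|\le k^{-(1-o(1))k/(n+2)}.$$
An iteration costs at most $4(n+1)^2$ evaluations.
- The resulting order $\log(1/\epsilon)/\log\log(1/\epsilon)$ cannot be improved by any method.

The last two statements are the main contribution. The usual route to superlinear convergence is not available here. The point $x^*$ may lie on a kink along which $\nabla F$ is nowhere differentiable, and the active gradients may remain affinely dependent however $v$ is chosen. We show instead that, along the kink, the active gradients are close to one affine map at most small scales. This rests on a square-function estimate of Dorronsoro [6]. The algorithm exploits it by applying the weights of the usual minimum-norm problem to the sampled *points*.

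Manifold sampling was introduced for the $\ell_1$ norm in [15]. After [12], it was extended to continuous selections in [16] and given a primal form in [14]. The theorems in these papers concern cluster points and contain no rate. For convex $h$, derivative-free worst-case bounds polynomial in $1/\epsilon$ appear in [4, 10]. Greenstein and Hallak [11] obtain directionally stationary cluster points by adding a random exploration step to any method, and Audet, Bouchet, and Bourdin [2] obtain local minimizers through a covering step. Our first statement uses a deterministic version of the device in [11].

The faster rates known to us require more structure. Convergence of the whole sequence for difference-of-convex compositions is proved in [21] under a Kurdyka–Łojasiewicz property. Davis and Jiang [5] obtain a local bound of $O(\log^3(1/\epsilon))$ subgradient calls for generic linear perturbations of semialgebraic functions, without access to a composite representation. Related growth conditions, in particular for piecewise $C^2$ functions, are studied in [13, 17]. The superlinear methods of [3, 18, 22] use derivatives, second-order smoothness, and nondegeneracy hypotheses. The use of linear perturbations to obtain nondegeneracy goes back at least to [20] for smooth programs and is developed in [7] for semialgebraic problems. We know of no earlier superlinear bound under the hypotheses of [12], even for generic problems with convex $h$.

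Section 2 collects definitions and assumptions, and Section 3 describes the algorithm. Section 4 analyzes its iterates. Section 5 proves the lower bound, and Section 6 discusses limitations.

## 2 Background

Norms are Euclidean, $\mathcal B(x;r)$ is a closed ball, and $\mathbf{co}$ denotes the convex hull. For a map, $\nabla$ denotes the transposed Jacobian, so $\nabla F(x)\in\mathbb R^{n\times p}$. A map is $C^{1,1}$ if its derivative is locally Lipschitz, and $C^{2,\alpha}$ if its second derivative is locally $\alpha$-Hölder. The letters $c,C$ denote positive constants that may change between occurrences. They may depend on the problem and on a reference point $x^*$, but not on the iteration or on the parameters $\sigma,\tau$ introduced below.

### 2.1 Fully linear models

We need only the gradient part of the fully linear property used in [12].

**Assumption 1.** *Given $x$, $F(x)$, and $\tau\in(0,1]$, at most $n$ further evaluations of $F$ produce a matrix $J$ with $\|J-\nabla F(x)\|\le\kappa_{\rm g}\tau$, where $\kappa_{\rm g}$ is uniform for $x$ in bounded sets.*

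Forward differences with increment $\tau$ satisfy this assumption whenever $F$ is $C^{1,1}$.

### 2.2 Continuous selections

**Definition 1** (see [19]). *A continuous function $\varphi$ is a* continuous selection *of finitely many functions $\varphi_i$ if at each $x$ there is an $i$ with $\varphi(x)=\varphi_i(x)$. Such an index is* active *at $x$.*

**Assumption 2.** *The function $h$ is a continuous selection of $h_1,\dots,h_{\bar m}$, and $\psi$, $F$, and all $h_i$ are $C^{1,1}$.*

Affine $h_i$ give the piecewise linear functions of [12]. For convenience we assume smoothness on the whole space rather than on an enlarged level set. The objective is a continuous selection of the functions $f_i\triangleq\psi+h_i\circ F$, and we write $A(x)\triangleq\{i:f_i(x)=f(x)\}$.

### 2.3 Generalized derivatives

We use the following facts from [19, Chapter 4]. A continuous selection $\varphi$ of $C^1$ functions is locally Lipschitz and satisfies $\varphi(x+w)=\varphi(x)+\varphi'(x;w)+o(\|w\|)$. The directional derivative $\varphi'(x;\cdot)$ is a continuous selection of the linear functions $\langle\nabla\varphi_i(x),\cdot\rangle$ with $i$ active. The Clarke subdifferential satisfies

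$$\partial_{\rm C}\varphi(x)\subseteq\mathbf{co}\{\nabla\varphi_i(x): i\text{ active at }x\}.\tag{2}$$

**Definition 2.** *A point $x^*$ is* second-order stationary *if $f(x)\ge f(x^*)-o(\|x-x^*\|^2)$ as $x\to x^*$.*

Such a point is directionally stationary, meaning $f'(x^*;\cdot)\ge0$. It is therefore Clarke stationary, meaning $0\in\partial_{\rm C}f(x^*)$.

The inclusion (2) can be strict for $f$ even if only essentially active pieces of $h$ are counted. The proofs of Lemma 7 and Theorem 4.1 in [12] treat it as an equality, and this affects the conclusion.

**Example 1.** Let $n=1$, $\psi=0$, $F(x)=(x,x,x-1)$, and $h(z)=|z_1|-|z_2|+|z_3|$, so that $f(x)=|x-1|$. Start the algorithm of [12] at $0$ with exact models. The four pieces $\pm z_1\pm z_2-z_3$ are essentially active at $F(0)$, so every generator set contains $1$, $-1$, and $-3$. The master model gradient is zero, and the algorithm never moves. However, $\partial_{\rm C}f(0)=\{-1\}$. The same failure occurs for $f^v$ whenever $|v|<1$.

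## 3 Algorithmic Framework

The algorithm is built from one operation, the *model step* $S(x;\sigma,\tau)$, which has a regularization parameter $\sigma\ge1$ and a model accuracy $\tau\in(0,1]$.

### 3.1 Master model

Let $z=F(x)$, and take $J$ from Assumption 1. Each index $i$ has a generator and an affine model,

$$g_i\triangleq\nabla\psi(x)+J\nabla h_i(z),\qquad m_i(y)\triangleq\min\{f_i(x),f(x)\}+\langle g_i,y-x\rangle.$$

For a sampled index set $I$, the master model is $m_I\triangleq\max_{i\in I}m_i$. This is the shifted primal model of [14], in the tradition of [9]. The trial point solves the convex quadratic program

$$y=\operatorname*{arg\,min}_{y'}\Big\{m_I(y')+\frac\sigma2\|y'-x\|^2\Big\}.\tag{3}$$

The optimality conditions give convex weights $(\lambda_i)_{i\in I}$ such that

$$\sigma(x-y)=\sum_i\lambda_ig_i,\qquad m_I(y)=\sum_i\lambda_im_i(y).\tag{4}$$

### 3.2 Generator set

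Initially $I$ consists of one index active at $x$. After solving (3), put $z'=z+J^T(y-x)$ and choose an index $i$ that minimizes

$$\max\{h_i(z)-h(z),\ h(z')-h_i(z'),\ 0\}.\tag{5}$$

If $i\in I$, return $S(x;\sigma,\tau)\triangleq y$. Otherwise add $i$ to $I$ and solve (3) again.

This loop solves at most $\bar m$ quadratic programs and does not evaluate $F$. For piecewise linear $h$, the minimum of (5) is zero by Lemma 1, and the choice of $i$ is the search required by condition (8) of [12].

### 3.3 Extrapolation

We take a model step from each point $x^k+\Delta_ke$, where $e$ ranges over the set $\mathcal E$ of the $2n$ signed coordinate vectors. Near a solution, the resulting points $y^e$ lie close to the kink and surround the solution within it. A second model step from $y^e$ gives a residual $g^e$. We then solve

$$\operatorname*{minimize}_\mu\ \Big\|\sum_{e\in\mathcal E}\mu_eg^e\Big\|^2\quad\text{subject to}\quad\sum_e\mu_e=1,\quad\mu\ge0,\tag{6}$$

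and form $\sum_e\mu_ey^e$. Combining points with residual-minimizing weights is the idea of Anderson's method [1]. Tying the sampling radius to the residual is the idea of Steffensen's method.

### 3.4 Acceptance test

The next iterate is the best of four candidates after a quartic penalty on the step. One candidate is an exploration point $x^k+u^k$, as in [11]. It excludes spurious limits such as the one in Example 1 and plays no part in the rate.

**Assumption 3.** *The level set $\{x:f(x)\le f(x^0)\}$ is bounded. The sequence $\sigma_k\ge1$ is nondecreasing and unbounded, and $\sigma_k=k^{o(1)}$. Every element of some dense subset of $\mathcal B(0;1)$ recurs in $\{u^k\}$ with bounded gaps, where the bound may depend on the element.*

For example, take $\sigma_k=\log(k+3)$. Enumerate a countable dense set, and let $u^k$ be its $j$th element when $2^j$ is the largest power of two dividing $k+1$.

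**Algorithm 1: Manifold sampling with extrapolation.** Choose $x^0$ and set $\tau_0=1$. For $k=0,1,2,\dots$:

1. Set $\tilde x^k\leftarrow S(x^k;\sigma_k,\tau_k)$ and $\chi_k\leftarrow\sigma_k\|x^k-\tilde x^k\|+\tau_k$.
2. Set $\Delta_k\leftarrow\min\{\sigma_k\chi_k,1\}$ and $\tau_{k+1}\leftarrow\min\{\Delta_k^2,1/(k+1)\}$. Write $S_k=S(\cdot\,;\sigma_k,\tau_{k+1})$.
3. For each $e\in\mathcal E$, set $y^e\leftarrow S_k(x^k+\Delta_ke)$ and $g^e\leftarrow\sigma_k(y^e-S_k(y^e))$.
4. Solve (6) and set $\hat x^k\leftarrow S_k(\sum_e\mu_ey^e)$.
5. Let $x^{k+1}$ minimize $f(y)+\|y-x^k\|^4$ over $y\in\{x^k,\tilde x^k,\hat x^k,x^k+u^k\}$.

An iteration takes $4n+2$ model steps, so it uses at most $(4n+2)(n+1)+3\le4(n+1)^2$ evaluations of $F$. The algorithm uses no problem constants, and all $\tau_k$ and $\Delta_k$ are positive.

## 4 Analysis of Manifold Sampling

Assumptions 1 and 2 hold throughout this section, and Assumption 3 holds whenever iterates are mentioned. Section 4.1 gives three approximation results, Section 4.2 describes the cluster points, and Section 4.3 establishes the rate.

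### 4.1 Preliminaries

The first result extends [12, Lemma 2] to nonlinear pieces.

**Lemma 1.** *If every $\nabla h_i$ is $L$-Lipschitz on the segment $[z,z']$, then the minimum of (5) is at most $\frac L2\|z'-z\|^2$.*

*Proof.* Let $\varphi(t)=h(z+t(z'-z))-(1-t)h(z)-th(z')$. Define $\varphi_i$ in the same way, with $h_i$ in the first term. Then $\varphi$ is a continuous selection of the $\varphi_i$, and $\varphi(0)=\varphi(1)=0$.

If $\varphi\ge0$ along a sequence decreasing to $0$, put $t=0$ and take $i$ active along a subsequence. Otherwise let $t$ be the first positive zero of $\varphi$, so that $\varphi<0$ on $(0,t)$, and take $i$ active along a sequence increasing to $t$.

In both cases $\varphi_i(t)=0$ and $\varphi_i'(t)\ge0$. Expanding about $t$ shows that $\varphi_i(0)$ and $-\varphi_i(1)$ are at most $\frac L2\|z'-z\|^2$. These are the first two entries of (5). □

**Lemma 2.** *Fix $x^*$. There is $L\ge1$ such that the following holds whenever $\|x-x^*\|$ and $1/\sigma$ are small enough. Let $y=S(x;\sigma,\tau)$ and $s=y-x$, and let $I$ be the final index set. Then $I\subseteq A(x^*)$, $\|g_i\|\le L$ and $\|g_i-\nabla f_i(x)\|\le L\tau$ for all $i$, and*

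$$f(y)\le m_I(y)+L\|s\|(\|s\|+\tau),\tag{7}$$

$$m_I(x^*)\le f(x^*)+L\|x-x^*\|(\|x-x^*\|+\tau).\tag{8}$$

*Proof.* The bounds on $g_i$ follow from Assumption 1. By (4), every trial step in the loop has length at most $C/\sigma$. Lemma 1 and Lipschitz continuity then give $|f_i(x)-f(x)|\le C/\sigma$ for every sampled index. For $i\notin A(x^*)$, this difference is bounded away from zero near $x^*$. Hence $I\subseteq A(x^*)$, and (8) follows from Taylor's theorem because $m_i(x)\le f_i(x)$.

Let $i\in I$ be the index that stops the loop. By Lemma 1,

$$h(z')\le h_i(z')+C\|s\|^2\le\min\{h_i(z),h(z)\}+\langle J\nabla h_i(z),s\rangle+C\|s\|^2.$$

Also $\|F(y)-z'\|\le C\|s\|(\|s\|+\tau)$. Lipschitz continuity of $h$ and the expansion of $\psi$ now give (7). □

For a map $G$ defined near $t$, let

$$\beta_G(t,r)\triangleq\frac1r\min_{\ell\text{ affine}}\ \max_{\mathcal B(t;r)}\|G-\ell\|.$$

For Lipschitz $G$, Rademacher's theorem gives $\beta_G(t,r)\to0$ almost everywhere, with no rate. The next lemma is a known consequence of Dorronsoro's theorem [6]. We include the standard Fourier proof.

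**Lemma 3.** *Let $G$ be locally Lipschitz on an open subset of $\mathbb R^q$. For almost every $t$, the series $\sum_j\beta_G(t,2^{-j})^{q+2}$, taken over large $j$, converges.*

*Proof.* By taking components and cutting off, we may assume that $G$ is scalar, Lipschitz, and compactly supported. Put

$$b(t,r)^2=\min_{\ell\text{ affine}}r^{-q-2}\int_{\mathcal B(t;r)}|G-\ell|^2.$$

Let $G_r$ be the function whose Fourier transform is $\widehat G$ restricted to $\|\xi\|\le1/r$. Choose $\ell(t+s)=G(t)+\langle\nabla G_r(t),s\rangle$, and apply Plancherel's identity in $t$ for each $\|s\|\le r$. The multiplier has modulus at most $r^2\|\xi\|^2/2$ when $\|\xi\|\le1/r$, and at most $2$ otherwise. Thus

$$\int b(t,r)^2\,dt\le C\int|\widehat G(\xi)|^2\min\{r^2\|\xi\|^4,r^{-2}\}\,d\xi.$$

The sum over $r=2^{-j}$ is at most $C\int\|\xi\|^2|\widehat G|^2<\infty$. Hence $\sum_jb(t,2^{-j})^2<\infty$ almost everywhere.

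For the least-squares approximant $\ell$, the function $G-\ell$ is $C$-Lipschitz and has mean zero on the ball. If its maximum modulus there is $\theta r$, then $\theta\le C$, and $|G-\ell|\ge\theta r/2$ on a subset of the ball of measure at least $c(\theta r)^q$. Therefore $\beta_G(t,r)^{q+2}\le\theta^{q+2}\le Cb(t,r)^2$. □

### 4.2 Stationarity of cluster points

**Lemma 4.** *The values $f(x^k)$ decrease to a limit $f^*$, and $\|x^{k+1}-x^k\|\to0$. Cluster points exist, and each cluster point $x^*$ satisfies*

$$f(x^*+u)\ge f(x^*)-\|u\|^4\qquad\text{for all }u\in\mathcal B(0;1).\tag{9}$$

*Proof (adapted from [11]).* Step 5 gives $f(x^{k+1})+\|x^{k+1}-x^k\|^4\le f(x^k)$. Since the level set is compact, this proves everything except (9).

Let $u$ recur with bounded gaps. Because the steps tend to zero, there is a subsequence along which $x^k\to x^*$ and $u^k=u$. Along it,
$$f(x^*)=f^*\le f(x^{k+1})\le f(x^k+u)+\|u\|^4.$$
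Pass to the limit, and then use density. □

We next isolate the local structure that yields fast convergence. Given $x^*$ and a subspace $\mathcal T$ with orthogonal projector $\Pi$, write

$$d(x)\triangleq\|x-x^*\|,\qquad\nu(x)\triangleq\|(\mathrm{Id}-\Pi)(x-x^*)\|.$$

**Definition 3.** *The point $x^*$ is a* regular minimizer with modulus $\{\omega_j\}$*, where $0\le\omega_j\to0$, if there are a subspace $\mathcal T$ and linear maps $Q_j\colon\mathcal T\to\mathcal T$ with the following properties. First, $\Pi\nabla f_i(x^*)=0$ for all $i\in A(x^*)$. Second, for all large $j$, we have $\|Q_jw\|\ge c\|w\|$ on $\mathcal T$, and*

$$f(x)-f(x^*)\ge c\big(\nu(x)+d(x)^2\big),\tag{10}$$

$$\|\Pi g-Q_j\Pi(x-x^*)\|\le2^{-j}\omega_j+C\nu(x)+Cd(x)\|g\|\tag{11}$$

*whenever $d(x)\le2^{-j}$ and $g\in\mathbf{co}\{\nabla f_i(x):i\in A(x^*)\}$.*

The maps $Q_j$ play the role of a reduced Hessian. Letting them vary with the scale is what makes the following summability possible.

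**Lemma 5.** *There is a Lebesgue null set $\mathcal N\subset\mathbb R^n$ such that, for $v\notin\mathcal N$, every second-order stationary point of $f^v$ is a regular minimizer of $f^v$ with*

$$\sum_j\omega_j^{\,n+2}<\infty.\tag{12}$$

*If $\psi$, $F$, and the $h_i$ are $C^{2,\alpha}$ with $\alpha\in(0,1]$, one may take $\omega_j=C2^{-\alpha j}$.*

*Proof.* **The null set.** For a nonempty index set $B$, let $\mathcal M_B$ be the set of points at which the $f_i$, $i\in B$, have equal values and affinely independent gradients. If nonempty, it is a manifold of dimension $q=n+1-|B|$. By the implicit function theorem, it is covered by countably many parametrizations $\phi\colon U\subseteq\mathbb R^q\to\mathcal M_B$ that have injective derivative and are as smooth as the data. When $q=0$, the set $U$ is a point and conditions on $t$ alone are vacuous.

Fix $B$ and $\phi$, and put $\bar f_i=f_i\circ\phi$ for every $i$. Define

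$$\Phi(t,\lambda)=\sum_{i\in B}\lambda_i\nabla f_i(\phi(t)),\qquad t\in U,\quad\lambda\in\mathbb R^B,\quad\sum_{i\in B}\lambda_i=1.$$

This is a locally Lipschitz map between spaces of dimension $n$. Let $G(t)$ list $\nabla\phi(t)$, all the vectors $\nabla\bar f_i(t)$, and all the numbers $\|\nabla\bar f_i(t)-\nabla\bar f_l(t)\|$. Almost every pair $(t,\lambda)$ has the following properties.

- **(P1)** $G$ is differentiable at $t$, $\Phi$ is differentiable at $(t,\lambda)$, and $\sum_j\beta_G(t,2^{-j})^{n+2}<\infty$.
- **(P2)** If $\bar f_i(t)=\bar f_l(t)$, then $\nabla\bar f_i(t)=\nabla\bar f_l(t)$.
- **(P3)** $\Phi(t,\lambda)$ lies in no affine subspace of dimension less than $|B|-1$ that is the affine hull of some of the gradients $\nabla f_i(\phi(t))$, $1\le i\le\bar m$.

Indeed, (P1) follows from Rademacher's theorem and Lemma 3. Property (P2) fails only on finitely many $C^1$ hypersurfaces. Property (P3) follows from Fubini's theorem, because $\Phi(t,\cdot)$ is an injective affine map on a space of dimension $|B|-1$.

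Consider the pairs at which one of these properties fails or the derivative $D\Phi$ is singular. Their image under $\Phi$ is null by the area formula [8]. Let $\mathcal N$ be the union of these images over all $B$ and $\phi$.

**A common affine approximation.** Let $v\notin\mathcal N$, let $x^*$ be second-order stationary for $f^v$, and put $A=A(x^*)$. By (2), $v\in\mathbf{co}\{\nabla f_i(x^*):i\in A\}$. Choose $B\subseteq A$ indexing an affine basis of these gradients. Then $x^*=\phi(t^*)$ and $v=\Phi(t^*,\lambda^*)$ for one of the parametrizations. At this pair, (P1)–(P3) hold and $D\Phi$ is invertible.

Absorbing $-\langle v,\cdot\rangle$ into $\psi$ translates $\Phi$ and all the $\nabla f_i$, and it changes $G$ by a linear map. These properties persist, so we may assume $v=0$. Let $\mathcal T$ be the tangent space of $\mathcal M_B$ at $x^*$. The affine hull of the active gradients contains $0$ and therefore equals $\mathcal T^\perp$. In particular, $\Pi\nabla f_i(x^*)=0$ for $i\in A$.

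Let $\bar f$ be the common function $\bar f_i$, $i\in B$. The identity $\nabla\bar f(t)=\nabla\phi(t)\Phi(t,\lambda)$ gives $\nabla\bar f(t^*)=0$. Differentiating it at $(t^*,\lambda^*)$, where $\Phi$ vanishes, gives

$$[\,Q\ \ 0\,]=\nabla\phi(t^*)\,D\Phi(t^*,\lambda^*),\qquad Q\triangleq\nabla^2\bar f(t^*).$$

The right side is surjective, so the symmetric matrix $Q$ is invertible.

Put $\eta_j=2^{-j}\beta_G(t^*,2^{-j})$. On $\mathcal B(t^*;2^{-j})$, the map $\nabla\bar f$ is within $\eta_j$ of an affine map. Since it vanishes at $t^*$, it is within $2\eta_j$ of $Q_j(t-t^*)$ for some matrix $Q_j$. Differentiability at $t^*$ and $2^j\eta_j\to0$ give $Q_j\to Q$.

For $i\in A$, the function $\gamma=\|\nabla\bar f_i-\nabla\bar f\|$ is nonnegative, and it vanishes at $t^*$ by (P2). On the same ball it is within $\eta_j$ of an affine function $\ell$. Since $\ell(t^*+s)=2\ell(t^*)-\ell(t^*-s)\le3\eta_j$, we obtain $\gamma\le4\eta_j$. Thus $\nabla\bar f_i$ is within $6\eta_j$ of $Q_j(t-t^*)$ for every $i\in A$.

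Now make an affine change of parameter so that $t$ ranges over a neighborhood of $0$ in $\mathcal T$ and

$$\phi(t)=x^*+t+O(\|t\|^2),\qquad\nabla\phi(t)=\Pi+O(\|t\|).$$

This replaces $Q$ and $Q_j$ by congruent maps, shifts the index $j$, and changes constants. We therefore have $Q_j\to Q$ with $Q$ invertible, and

$$\|\nabla\bar f_i(t)-Q_jt\|\le2^{-j}\beta_j\quad(i\in A,\ \|t\|\le2^{-j}),\qquad\sum_j\beta_j^{\,n+2}<\infty.\tag{13}$$

In particular, for $i\in A$,

$$\nabla\bar f_i(t)=Qt+o(\|t\|),\qquad\bar f_i(t)=f(x^*)+\tfrac12\langle Qt,t\rangle+o(\|t\|^2).\tag{14}$$

For $C^{2,\alpha}$ data, (14) shows that each of these functions has Hessian $Q$ at $0$. Then (13) also holds with $Q_j=Q$ and $\beta_j=C2^{-\alpha j}$.

**Proof of (11).** Put $t=\Pi(x-x^*)$ and $b=x-\phi(t)$, and abbreviate $d=d(x)$ and $\nu=\nu(x)$. Then $\|b\|\le\nu+Cd^2$. For a convex combination $g=\sum_{i\in A}\lambda_i\nabla f_i(x)$,

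$$\Pi g=\nabla\phi(t)g+O(d\|g\|)=\sum_i\lambda_i\nabla\bar f_i(t)+O(\nu+d^2+d\|g\|).$$

Together with (13), this gives (11) with $\omega_j=\beta_j+C2^{-j}$.

**Proof of (10).** Near $x^*$, only indices in $A$ are active. Second-order stationarity and (14) show that $Q$ is positive semidefinite, hence positive definite.

The function $f'(x^*;\cdot)$ is nonnegative. On each translate of $\mathcal T$ it is continuous and takes finitely many values, so it is constant there. Suppose that it vanishes at some nonzero $w\in\mathcal T^\perp$. Then $w$ minimizes it, and (2) puts $0$ in the convex hull of the active gradients orthogonal to $w$. Those gradients lie in $\mathcal T^\perp\cap w^\perp$, which has dimension $|B|-2$. This contradicts (P3). By homogeneity and compactness,

$$f'(x^*;w)\ge c\|(\mathrm{Id}-\Pi)w\|\qquad\text{for all }w.\tag{15}$$

With $t$ and $b$ as above, consider the continuous function

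$$\theta\mapsto f(\phi(\theta t)+b)-\bar f(\theta t),\qquad\theta\in[0,1].$$

By (14), each of its values is within $o(d^2)+O(d\|b\|)$ of one of the numbers $\langle\nabla f_i(x^*),b\rangle$, $i\in A$. Its range is an interval, and so has length $o(d^2)+O(d\|b\|)$. Comparing $\theta=1$ with $\theta=0$ gives

$$f(x)=\bar f(t)+f'(x^*;b)+o(d^2)+o(\|b\|).$$

Let $\rho=\|(\mathrm{Id}-\Pi)b\|$. Both $\|b\|$ and $\nu$ are at most $\rho+C\|t\|^2$, and $d^2\le\|t\|^2+\nu$ near $x^*$. The error terms are therefore $o(\rho+\|t\|^2)$. By (14) and (15),
$$f(x)-f(x^*)\ge c(\rho+\|t\|^2)\ge c(\nu+d^2).\qquad\square$$

### 4.3 Rate of convergence

The remaining argument has four parts.

- **Lemma 6** describes one model step near a regular minimizer.
- **Lemma 7** gives convergence of the whole sequence at a nearly linear rate.
- **Lemma 8** bounds the error after extrapolation in terms of $\omega_j$ at the current scale.
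- **Theorem 4.1** shows that few iterations are spent at scales where $\omega_j$ is large.

**Lemma 6.** *Let $x^*$ be a regular minimizer, put $f^*=f(x^*)$, and let $d(x)$, $\tau$, and $1/\sigma$ be small enough. Then $y=S(x;\sigma,\tau)$ and $\chi=\sigma\|x-y\|+\tau$ satisfy*

$$f(y)+\|y-x\|^4\le f(x)-\frac{\chi^2}{4\sigma}+\tau^2,\tag{16}$$

$$d(y)\le2(d(x)+\tau),\qquad\nu(y)+f(y)-f^*\le C\sigma(d(x)+\tau)^2,\tag{17}$$

$$d(x)\le C\chi,\qquad f(y)-f^*\le C\chi^2.\tag{18}$$

*Proof.* Put $s=y-x$ and $g=-\sigma s$. By Lemma 2 and (4), $\|g\|\le L$. Hence $\chi$ is bounded and $y$ is close to $x^*$.

By (4), $m_I(y)\le f(x)-\|g\|^2/\sigma$. Combine this with (7) and the inequality $L\tau\|s\|\le\tau^2/2+L^2\|s\|^2/2$. For large $\sigma$, the left side of (16) is then at most $f(x)-\|g\|^2/(2\sigma)+\tau^2/2$. Since $\chi^2\le2\|g\|^2+2\tau^2$, (16) follows.

Strong convexity of (3) gives

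$$m_I(y)+\frac\sigma2\|s\|^2+\frac\sigma2d(y)^2\le m_I(x^*)+\frac\sigma2d(x)^2.$$

For $\sigma\ge4L$, (7) and (8) turn this into $f(y)-f^*+\frac\sigma2d(y)^2\le\sigma(d(x)+\tau)^2$. Together with (10), this proves (17).

Next, (4) gives $m_I(y)\le m_I(x^*)+\langle g,y-x^*\rangle$. We also have $\|s\|\le\chi$ and $d(x)\le d(y)+\chi$. Hence (7), (8), and (10) yield

$$c\,\nu(y)\le f(y)-f^*\le C\big(d(y)^2+\chi^2\big).\tag{19}$$

The vector $\sum_i\lambda_i\nabla f_i(y)$ has norm at most $C\chi$. If $y\ne x^*$, apply (11) to this vector at $y$, choosing $j$ with $2^{-j-1}<d(y)\le2^{-j}$. With (19), this gives

$$d(y)\le\|\Pi(y-x^*)\|+\nu(y)\le C\chi+C(\omega_j+d(y))\,d(y).$$

The last term is at most $d(y)/2$ when $y$ is close to $x^*$. Thus $d(y)\le C\chi$, which is also true if $y=x^*$. Now (18) follows from (19) and $d(x)\le d(y)+\chi$. □

We measure progress by the positive quantity $V_k\triangleq f(x^k)-f^*+\tau_k^2$.

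**Lemma 7.** *If a cluster point $x^*$ of Algorithm 1 is a regular minimizer, then $x^k\to x^*$. For all large $k$,*

$$V_{k+1}\le\frac{V_k}{1+c/\sigma_k},\qquad cV_{k+1}\le\Delta_k^2\le8\sigma_k^3V_k,\qquad d(x^k)\le\frac{C\Delta_k}{\sigma_k}.\tag{20}$$

*Moreover, $V_k$ and $\Delta_k$ tend to zero faster than every power of $1/k$.*

*Proof.* Fix a small $\rho>0$. By (10) and Lemma 4, the iterates eventually avoid the shell $\rho\le d(x)\le2\rho$ and take steps shorter than $\rho$. Since $x^*$ is a cluster point, they eventually remain in $\mathcal B(x^*;\rho)$. Thus $x^k\to x^*$, and Lemma 6 applies to Step 1 for large $k$.

Because $\sigma_k=k^{o(1)}$, Step 2 eventually gives

$$\tau_{k+1}^2\le\frac{\sigma_k^2\chi_k^2}{k+1}\le\frac{\chi_k^2}{8\sigma_k}.$$

Since $\tilde x^k$ is a candidate in Step 5, (16) and (18) give

$$V_{k+1}\le V_k-\frac{\chi_k^2}{8\sigma_k},\qquad V_{k+1}\le C\chi_k^2.$$

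These imply the first inequality in (20) and $\chi_k^2\le8\sigma_kV_k$. As $\sigma_k$ is nondecreasing, $V_k\le C\exp(-ck/\sigma_k)$. Hence $V_k$ and $\sigma_k\chi_k$ decay faster than every power, and $\Delta_k=\sigma_k\chi_k$ for large $k$. The remaining inequalities follow from these bounds and (18). □

**Lemma 8.** *In the setting of Lemma 7, define $j(k)$ by $2^{-j(k)-1}<4\Delta_k\le2^{-j(k)}$. For all large $k$,*

$$V_{k+1}\le C\sigma_k^4\big(\omega_{j(k)}+\sigma_k^2\Delta_k\big)^2V_k.\tag{21}$$

*Proof.* Write $\sigma=\sigma_k$, $\Delta=\Delta_k$, $j=j(k)$, and $\varepsilon=\omega_j+\sigma^2\Delta$. By Lemma 7, $\varepsilon\to0$. Recall that $\tau_{k+1}\le\Delta^2$, and put $w^e=\Pi(y^e-x^*)$.

By (20), $d(x^k+\Delta e)+\tau_{k+1}\le2\Delta$ for large $k$. Two applications of (17) give

$$d(y^e)\le4\Delta,\qquad d(S_k(y^e))\le10\Delta,\qquad\nu(y^e)+\nu(S_k(y^e))\le C\sigma\Delta^2.\tag{22}$$

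Hence $\|g^e\|\le C\sigma\Delta$ and $\|(\mathrm{Id}-\Pi)g^e\|\le C\sigma^2\Delta^2$. By Lemma 2 and (4), $g^e$ is within $L\Delta^2$ of $\mathbf{co}\{\nabla f_i(y^e):i\in A(x^*)\}$. Thus (11) yields

$$\|g^e-Q_jw^e\|\le C\Delta\varepsilon.\tag{23}$$

We next show that $0\in\mathbf{co}\{w^e:e\in\mathcal E\}$. Since $\Pi\nabla f_i(x^*)=0$ for active $i$, each generator sampled at $x^k+\Delta e$ satisfies $\|\Pi g_i\|\le C\Delta$. By (4) and (20),

$$\|w^e-\Delta\Pi e\|\le C\Delta/\sigma.$$

For each unit vector $\xi\in\mathcal T$, some $e\in\mathcal E$ has $\langle\xi,e\rangle\ge n^{-1/2}$. For this $e$ we have $\langle\xi,w^e\rangle>0$ once $\sigma>C\sqrt n$. The claim follows by separation within $\mathcal T$, and it is trivial if $\mathcal T=\{0\}$.

By the claim and (23), some convex combination of the $g^e$ has norm at most $C\Delta\varepsilon$. The solution $\mu$ of (6) therefore satisfies the same bound. Applying (23) again, together with $\|Q_jw\|\ge c\|w\|$, gives $\|\sum_e\mu_ew^e\|\le C\Delta\varepsilon$. With (22) and the convexity of $\nu$, we conclude that

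$$d\Big(\sum_e\mu_ey^e\Big)\le C\Delta\varepsilon.$$

Now (17) gives $f(\hat x^k)-f^*\le C\sigma\Delta^2\varepsilon^2$ and $\|\hat x^k-x^k\|\le C\Delta$. Since $\Delta\le\varepsilon$, both $\|\hat x^k-x^k\|^4$ and $\tau_{k+1}^2$ are at most $C\Delta^2\varepsilon^2$. Step 5 therefore gives $V_{k+1}\le C\sigma\Delta^2\varepsilon^2$, and (20) completes the proof. □

**Theorem 4.1.** *Let Assumptions 1 and 2 hold. There is a null set $\mathcal N\subset\mathbb R^n$, depending only on $\psi$, $F$, and $h_1,\dots,h_{\bar m}$, for which the following holds. Apply Algorithm 1 to $f^v=f-\langle v,\cdot\rangle$, with Assumption 3 holding for $f^v$.*

**(a)** *For every $v$, including $v=0$, every cluster point is second-order stationary, and hence directionally and Clarke stationary.*

**(b)** *If $v\notin\mathcal N$, the iterates converge to a local minimizer $x^*$ of $f^v$ with quadratic growth, and*

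$$\|x^k-x^*\|\le k^{-(1-o(1))k/(n+2)}.$$

*Consequently, as $\epsilon\to0$, the iterates reach and remain in $\mathcal B(x^*;\epsilon)$ after at most*

$$(4+o(1))(n+1)^2(n+2)\,\frac{\log(1/\epsilon)}{\log\log(1/\epsilon)}$$

*evaluations of $F$.*

**(c)** *If $v\notin\mathcal N$ and $\psi$, $F$, and the $h_i$ are $C^{2,\alpha}$ with $\alpha\in(0,1]$, then there is $\kappa>0$ such that $\|x^k-x^*\|\le\exp(-\kappa(1+\alpha)^k)$ for large $k$.*

*Proof.* Part (a) is Lemma 4. For $v\notin\mathcal N$, Lemma 5 shows that a cluster point $x^*$ is a regular minimizer satisfying (12). Thus Lemmas 7 and 8 apply, and (10) gives $d(x^k)^2\le CV_k$.

To prove (b), fix $0<a<1/(n+2)$ and a large $K$, and consider the iterations $\sqrt K\le k<K$. Suppose that two of them, $k<k'$, have $j(k)=j(k')$. By (20),

$$cV_{k+1}\le\Delta_k^2\le4\Delta_{k'}^2\le32\sigma_K^3V_{k'}\le32\sigma_K^3(1+c/\sigma_K)^{-(k'-k-1)}V_{k+1}.$$

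Hence $k'-k\le C\sigma_K^2$, so each scale is used by at most $K^{o(1)}$ of these iterations.

By (12), at most $CK^{a(n+2)}$ scales have $\omega_j>K^{-a}$. Since $a(n+2)<1$, all but $o(K)$ of the iterations considered have $\omega_{j(k)}\le K^{-a}$. By Lemma 7, all of them have $\sigma_k^2\Delta_k\le K^{-a}$ once $K$ is large.

Therefore (21) gives $V_{k+1}\le K^{-2a+o(1)}V_k$ on $(1-o(1))K$ iterations. On the other iterations in this range, $V_k$ does not increase. It follows that $V_K\le K^{-(2a-o(1))K}$. Letting $a\uparrow1/(n+2)$ proves the rate. Accuracy $\epsilon$ is thus reached within $(n+2+o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ iterations, each of which costs at most $4(n+1)^2$ evaluations.

For (c), Lemma 5 gives $\omega_{j(k)}\le C\Delta_k^\alpha$. By (20) and (21),

$$V_{k+1}\le C\sigma_k^{11}V_k^{1+\alpha}\le kV_k^{1+\alpha}$$

for large $k$. The numbers $W_k=k^{2/\alpha}V_k$ tend to zero by Lemma 7 and eventually satisfy $W_{k+1}\le W_k^{1+\alpha}$. This proves (c). □

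The exploration point was used only to obtain (9). If it is omitted, parts (b) and (c) remain true for every run that has a local minimizer among its cluster points.

## 5 Optimality of the Rate

We now show that the order in Theorem 4.1(b) is the best possible, in the same almost-everywhere and asymptotic sense. A *method* chooses query points $x^1,x^2,\dots$. Each is a measurable function of $v$, a random seed, and the values of $F$ and $\nabla F$ at earlier queries.

**Theorem 5.1.** *Let $n\ge1$, $p=1$, $h(z)=z$, and $\psi(x)=\frac12\|x\|^2$. For every method there is an $F$ with $\frac12$-Lipschitz gradient such that, for almost every $v$ and with probability one, the unique minimizer $x^*$ of $f^v$ satisfies*

$$\min_{k\le N}\|x^k-x^*\|\ge N^{-(6+o(1))N}.$$

*Thus reaching $\mathcal B(x^*;\epsilon)$ takes at least $(\frac16-o(1))\log(1/\epsilon)/\log\log(1/\epsilon)$ evaluations.*

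*Proof.* Put $\delta_j=(j!)^{-6}$, and call the intervals $[i\delta_j,(i+1)\delta_j)$, $i\in\mathbb Z$, the cells of level $j$. These partitions are nested. Let the coefficients $\xi_{j,i}$ be independent and uniform on $[0,1]$, and set $F(x)=R(x_1)$, where

$$R(t)=\sum_{j\ge1}\frac{\delta_j^2}{100j^2}\,\xi_{j,\lfloor t/\delta_j\rfloor}\sin^2(\pi t/\delta_j).$$

The derivative $R'$ is Lipschitz with constant at most $\sum_j2\pi^2/(100j^2)<\frac12$. Hence $\Gamma(t)=t+R'(t)$ is an increasing bijection with Lipschitz constant at most $\frac32$. The first coordinate of the minimizer is $t^*=\Gamma^{-1}(v_1)$.

Let $P_j$ be the level-$j$ cell that contains $t^*$. At the endpoints of level-$j$ cells, all terms of level at least $j$ have zero derivative. Therefore $P_j$ is determined by $v$ and the coefficients of levels below $j$.

Let $T_j$ be the index of the first query whose first coordinate lies in $P_j$, and call that coordinate $t_j$. Let $E_j$ be the event that

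$$T_j<\infty,\qquad|t_j-t^*|\le\delta_{j+1},\qquad|\sin(2\pi t_j/\delta_j)|\ge j^{-2}.$$

Fix $v$. Condition on the seed and on the coefficients of levels below $j$, which determine $P_j$. Then condition on all remaining coefficients except the level-$j$ coefficient $\zeta$ of $P_j$. This coefficient is still uniform. It does not affect $R$ or $R'$ outside $P_j$, so $T_j$ and $t_j$ are now determined.

If the first and third conditions of $E_j$ hold, then $\Gamma(t_j)$ is an affine function of $\zeta$ whose slope has modulus at least $\pi\delta_j/(100j^4)$. The second condition forces $|\Gamma(t_j)-v_1|\le\frac32\delta_{j+1}$. Hence

$$\Pr(E_j)\le\frac{300j^4\delta_{j+1}}{\pi\delta_j}\le\frac{100}{j^2}.$$

By the Borel–Cantelli lemma and Fubini's theorem, we can fix the coefficients so that, for almost every $v$ and almost every seed, only finitely many $E_j$ occur.

The Borel–Cantelli lemma also shows that almost every real $t$ satisfies

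$$|\sin(2\pi t/\delta_j)|\ge2j^{-2}\qquad\text{for all large }j.\tag{24}$$

Since $\Gamma$ maps null sets to null sets, $t^*$ satisfies (24) for almost every $v$.

For such $v$, suppose that $T_{j+1}=T_j<\infty$ with $j$ large. Then $|t_j-t^*|\le\delta_{j+1}$, and (24) implies that $E_j$ occurs. As the cells are nested, we conclude that $T_{j+1}\ge T_j+1$ for all large $j$. Hence there is $j_0$ such that $T_{N+j_0}>N$ for all $N$.

Finally, by (24), the distance from $t^*$ to the complement of $P_j$ is at least $\delta_j/(\pi j^2)$. For $j=N+j_0$, this quantity is $N^{-(6+o(1))N}$. □

## 6 Discussion

For each fixed dimension, Theorems 4.1 and 5.1 identify the generic asymptotic cost of minimizing (1) locally as $\Theta(\log(1/\epsilon)/\log\log(1/\epsilon))$ evaluations. The hard instances are smooth and strongly convex, so nonsmoothness and nonconvexity of a known outer function do not change this order. The leading constant in the upper bound is independent of $p$, of the number of pieces, and of the conditioning. The two bounds differ by a factor of order $n^3$, and we do not know the correct dependence on $n$.

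The bounds are asymptotic. The iteration at which the fast rate begins depends on the problem and on the sequences in Assumption 3, and it can be very late when exploration is needed to leave a spurious point. For a prescribed $v\in\mathcal N$, only part (a) is guaranteed. If instead $v$ is drawn uniformly from a small ball and the level sets stay bounded, then part (b) holds with probability one. The limit then satisfies $f'(x^*;w)\ge-\|v\|\|w\|$ for the unperturbed objective.

We have assumed exact values of $F$ and have not tested the algorithm numerically. Noise would limit how small $\tau_k$ can usefully be, and the accuracy attainable in that setting remains open.
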